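# A Short Proof That Walking Beats Waiting

Claude

*Autonomous unpublished manuscript*

## Abstract

Nazi, Zhou, Thirumuruganathan, Zhang and Das state that a short random walk followed by rejection sampling, called IDEAL-WALK, is cheaper than waiting for burn-in. They give the walk length and the cost ratio in terms of the Lambert $W$-function. We prove their theorem, with the same length and ratio, from one convex combination and the inequality $\log x\le x-1$. No differentiation or optimization is needed. The proof also shows that the stated range of bias, $0<\Delta<\Gamma$, is too wide. Their ratio formula is at most 1 on that whole range, but their conclusion about the sampler holds exactly when $\Delta<\Gamma/w$, for an explicit logarithmic factor $w$.

## 1. Introduction

A third party who can only query the neighbors of a node usually samples a social network by random walk. Each sample then costs a burn-in period. Nazi et al. [1] proposed stopping the walk early and removing the remaining bias by rejection sampling. Their Theorem 1 quantifies the saving, given an oracle for the sampling probabilities.

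### 1.1 Problem of Existing Work

The only earlier proof we know is the one in [1]. It asserts a lower bound on the acceptance probability, forms a cost function, differentiates it, and solves the resulting transcendental equation. It then compares the optimum with the burn-in period.

That proof gives no acceptance rule attaining the asserted bound, and it does not check that the critical point is a minimum. Moreover, the asserted bound exceeds 1 for part of the stated range of $\Delta$, and the conclusion is false there.

### 1.2 Our Idea: Compare Directly

Comparing two costs does not require minimizing either one. If a bias of $\Delta$ is allowed, we aim the rejection step at a point on the segment from the current distribution to the target. In suitable units, and with $x$ a rescaling of $\Delta$, the two costs are then
$$
\text{IDEAL-WALK: } w-x, \qquad\qquad \text{waiting: } w-1-\log x .
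$$
The first is smaller because $\log x<x-1$ for $x\ne1$.

### 1.3 Summary of Contributions

- We give a short proof of the theorem of [1] that includes the acceptance rule and the mixing estimate.
- We determine exactly the values of $\Delta$ for which the theorem is true, and give a three-node counterexample outside that range.
- We show that rounding the walk length to an integer costs less than one query per sample.

### 1.4 Paper Organization

Section 2 fixes the model, and Section 3 states and proves the theorem. Section 4 treats rounding and general transition designs; the main proof does not depend on it. Sections 5 and 6 contain related work and final remarks.

## 2. Preliminaries

### 2.1 Graph Model

Let $G=\langle V,E\rangle$ be a connected undirected graph with at least two nodes and maximum degree $d_{\max}$. The input random walk starts at $v$. It has transition matrix $T$ and a positive stationary distribution $\pi$, which is the target. Its distribution after $t$ steps is $p_t$. Logarithms are natural, and inequalities between distributions are pointwise.

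The symbol $\Gamma$ is not defined in the arXiv text of [1]. Its role in the acceptance bound there is that of a lower bound on $\pi$, so we allow any
$$0<\Gamma\le\min_u\pi(u).$$

### 2.2 Traditional Random Walks

The analysis in [1] starts from the mixing estimate
$$
\|p_t-\pi\|_\infty\le\varepsilon_t:=d_{\max}(1-\lambda)^t, \tag{1}
$$
where $0<\lambda<1$ is the spectral gap. It is quoted there as Equation (9). The gap must be the absolute one: every eigenvalue other than the simple eigenvalue 1 has modulus at most $1-\lambda$. For lazy reversible walks this agrees with the gap defined by the second largest eigenvalue. We include the standard argument behind (1); see [2, Chapter 12].

**Lemma 1.** *If $T$ is reversible, then $|p_t(u)-\pi(u)|\le\sqrt{\pi(u)/\pi(v)}\,(1-\lambda)^t$.*

*Proof.* The matrix $S_{ij}=\sqrt{\pi(i)/\pi(j)}\,T_{ij}$ is symmetric and similar to $T$, and it fixes the unit vector $\phi=\sqrt\pi$. Hence $S^t-\phi\phi^{\top}$ has operator norm at most $(1-\lambda)^t$. Its $(v,u)$ entry is $\sqrt{\pi(v)/\pi(u)}\,(p_t(u)-\pi(u))$. ∎

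The prefactor is at most $\sqrt{d_{\max}}$ for the simple random walk, and is 1 for the Metropolis–Hastings walk with uniform target. So (1) holds for both designs used in [1]. Section 4.2 covers other designs.

### 2.3 Acceptance-Rejection Sampling

Let $p>0$ and $q$ be distributions with $q\le Mp$. Draw $u$ from $p$, accept it with probability $q(u)/(Mp(u))$, and repeat until a draw is accepted [3]. A single trial outputs $u$ with probability $q(u)/M$. The output therefore has distribution $q$, and the expected number of trials is $M$.

### 2.4 Performance Measures

We use the measures of [1]. The *bias* of a sampler is the $\ell_\infty$ distance from its output distribution to $\pi$. Each step costs one query, and the values of $p_t$ and $\pi$ are free. To guarantee bias at most $\Delta$, the input walk waits until $\varepsilon_t=\Delta$, at cost
$$
c_{\mathrm{RW}}=\frac{\log(\Delta/d_{\max})}{\log(1-\lambda)}.
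$$

As in [1], lengths are real numbers. Formally, a walk of length $t$ takes $\lceil t\rceil$ steps and is charged $t$, so (1) holds for all real $t\ge0$. Section 4.1 charges every step in full.

## 3. IDEAL-WALK

### 3.1 Main Idea and Analysis

Suppose the walk has bias at most $\varepsilon$, and we need bias at most $\Delta$. It suffices to keep a fraction $\Delta/\varepsilon$ of the error.

**Lemma 2.** *Let $p$ be a distribution with $\|p-\pi\|_\infty\le\varepsilon$, where $0<\Delta\le\varepsilon<\Gamma$. Put $\theta=\Delta/\varepsilon$ and $q=\theta p+(1-\theta)\pi$. Then*
$$
\|q-\pi\|_\infty\le\Delta \qquad\text{and}\qquad q\le\frac{\Gamma-\Delta}{\Gamma-\varepsilon}\,p .
$$

*Proof.* The first claim follows from $q-\pi=\theta(p-\pi)$. For the second, $p\ge\pi-\varepsilon\ge(1-\varepsilon/\Gamma)\pi$, so
$$
(\Gamma-\varepsilon)q\le\theta(\Gamma-\varepsilon)p+(1-\theta)\Gamma p=(\Gamma-\Delta)p. \qquad ∎
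$$

IDEAL-WALK of length $t$ applies Section 2.3 to $p=p_t$ and this $q$, with $\varepsilon=\varepsilon_t$ and $M=(\Gamma-\Delta)/(\Gamma-\varepsilon_t)$. Whenever $\Delta\le\varepsilon_t<\Gamma$, it has bias at most $\Delta$ and expected cost per sample
$$
f(t)=\frac{t\,(\Gamma-\Delta)}{\Gamma-\varepsilon_t}. \tag{2}
$$
If $\varepsilon_t<\Delta$, it accepts its first candidate, at cost $t$.

Let $W$ be the value of the Lambert function at $-\Gamma/(e\,d_{\max})$ on its lower real branch [4]. That is, $W=-w$, where $w$ is the unique solution of
$$
we^{-w}=\frac{\Gamma}{e\,d_{\max}},\qquad w>1. \tag{3}
$$
(The other real branch would give a negative walk length.) The walk length and the ratio bound of [1] are
$$
t_{\mathrm{opt}}=\frac{-\log(-W d_{\max}/\Gamma)}{\log(1-\lambda)},
\qquad
R=\frac{-\log(-W d_{\max}/\Gamma)}{\log(\Delta/d_{\max})}\cdot\frac{\Gamma-\Delta}{\Gamma+\Gamma/W}.
$$

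**Theorem 1.** *Let the input walk satisfy (1), and let $0<\Delta<\Gamma$.*

*(a) We have $f(t_{\mathrm{opt}})/c_{\mathrm{RW}}=R\le1$, and $R=1$ only when $\Delta=\Gamma/w$.*

*(b) If $\Delta<\Gamma/w$, then IDEAL-WALK of length $t_{\mathrm{opt}}$ has bias at most $\Delta$ and expected cost per sample $R\,c_{\mathrm{RW}}<c_{\mathrm{RW}}$.*

*(c) If $\Delta\ge\Gamma/w$, then $t_{\mathrm{opt}}\ge c_{\mathrm{RW}}$. Hence no sampler that walks $t_{\mathrm{opt}}$ steps per sample is cheaper than the input walk, whatever its acceptance rule.*

*Proof.* Put $a=-\log(1-\lambda)>0$ and $x=w\Delta/\Gamma$. Equation (3) says that $\log(w\,d_{\max}/\Gamma)=w-1$. Substituting this in the definitions gives
$$
t_{\mathrm{opt}}=\frac{w-1}{a},\qquad
\varepsilon_{t_{\mathrm{opt}}}=\frac{\Gamma}{w},\qquad
c_{\mathrm{RW}}=\frac{w-1-\log x}{a}. \tag{4}
$$
The two factors of $R$ are $t_{\mathrm{opt}}/c_{\mathrm{RW}}$ and $(\Gamma-\Delta)/(\Gamma-\Gamma/w)=(w-x)/(w-1)$. Therefore
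$$
R\,c_{\mathrm{RW}}=f(t_{\mathrm{opt}})=\frac{w-x}{a}\le\frac{w-1-\log x}{a}=c_{\mathrm{RW}}, \tag{5}
$$
with equality only at $x=1$. This is (a). If $x<1$, then $\Delta<\varepsilon_{t_{\mathrm{opt}}}<\Gamma$, so Lemma 2 applies and (2) is the actual cost. This is (b). If $x\ge1$, then (4) gives $c_{\mathrm{RW}}\le t_{\mathrm{opt}}$. This is (c). ∎

Part (a) is inequality (8) of [1] on its whole stated range. The left side of that inequality is printed as the cost $f(t_{\mathrm{opt}})$ and must be divided by $c_{\mathrm{RW}}$ to be a ratio. Parts (b) and (c) show that the claimed improvement holds precisely when $\Delta<\Gamma/w$. For larger $\Delta$, formula (2) counts fewer than one trial per sample, so it is no longer a cost.

The proof did not need $t_{\mathrm{opt}}$ to be optimal, but the same inequality shows that it is. For any $t$ with $\varepsilon_t<\Gamma$, put $y=w\varepsilon_t/\Gamma$. Then $at=w-1-\log y\ge w-y$, so
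$$
f(t)=\frac{t\,(w-x)}{w-y}\ge\frac{w-x}{a},
$$
with equality only at $y=1$, that is, at $t=t_{\mathrm{opt}}$.

### 3.2 Case Study

Let $L=1+\log(d_{\max}/\Gamma)$. Equation (3) reads $w=L+\log w$. Since $0<\log w\le w/e$, we get $L<w<1.6L$. The threshold $\Gamma/w$ is thus below $\Gamma$ by only a logarithmic factor.

As an example, take the walk on a triangle that stays put with probability $2/3$ and moves to each neighbor with probability $1/6$. Here $\lambda=1/2$, $d_{\max}=2$ and $\Gamma=1/3$. So $w\approx4.235$, $t_{\mathrm{opt}}\approx4.67$ and $\Gamma/w\approx0.079$.

- For $\Delta=2^{-9}$, waiting costs 10 and IDEAL-WALK costs about 6.07.
- For $\Delta=1/4<\Gamma$, waiting costs 3, and the formula gives $R\approx0.51$. However, $w>1+\log6$, so $t_{\mathrm{opt}}=\log_2(6w)>4$. A single trial already costs more than waiting.

The second case contradicts both the improvement and the ratio bound as printed in [1].

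## 4. Discussions

We keep the notation $a,x,w$ of Section 3.

### 4.1 Whole Steps

**Proposition 1.** *Assume (1) and $0<\Delta<\Gamma/w$. Run IDEAL-WALK with $n=\lceil t_{\mathrm{opt}}\rceil$ steps, and let $c$ be its expected cost. Then $c<R\,c_{\mathrm{RW}}+1$. Moreover, either $c<c_{\mathrm{RW}}$, or $n=\lceil c_{\mathrm{RW}}\rceil$ and IDEAL-WALK coincides with the input walk.*

*Proof.* Suppose $n\ge c_{\mathrm{RW}}$. Since $t_{\mathrm{opt}}<c_{\mathrm{RW}}$, we have $n=\lceil c_{\mathrm{RW}}\rceil$. Nothing is rejected, and $c=n<t_{\mathrm{opt}}+1\le f(t_{\mathrm{opt}})+1$.

Otherwise $y=w\varepsilon_n/\Gamma$ lies in $(x,1]$, and $an=w-1-\log y$. From $-y\log y\le1-y\le w(1-y)$ we obtain $any\le w-y$. Hence
$$
a(c-n)=\frac{an\,(y-x)}{w-y}\le1-\frac xy .
$$
The right side is less than $\log(y/x)=a(c_{\mathrm{RW}}-n)$, so $c<c_{\mathrm{RW}}$. It is also at most $1-x=a(f(t_{\mathrm{opt}})-t_{\mathrm{opt}})$, so $c<f(t_{\mathrm{opt}})+1$. ∎

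### 4.2 Other Transition Designs

Estimate (1) is a real assumption, in [1] as well as here. On the path $1,2,3$, let the walk move right with probability $1/2$ and left with probability $1/50$ where possible, and otherwise stay put. Its eigenvalues are $1$, $0.58$ and $0.38$, and $\pi(3)=625/651$. Starting from node 1 we have $p_0(3)=p_1(3)=0$, which forces
$$
\pi(3)-p_t(3)=\pi(3)\,\bigl(3.1\cdot0.58^t-2.1\cdot0.38^t\bigr).
$$
This exceeds $\varepsilon_t=2\cdot0.58^t$ for every integer $t\ge2$. For such a design, $c_{\mathrm{RW}}$ is not a valid burn-in period.

Our proof uses $d_{\max}$ only as the constant in (1). Theorem 1 therefore holds with $d_{\max}$ replaced throughout by any $K\ge1$ for which $\|p_t-\pi\|_\infty\le K(1-\lambda)^t$. By Lemma 1, $K=\sqrt{\max\pi/\min\pi}$ works for every reversible design and every positive target.

One can also keep the original formulas for all such designs, on a slightly smaller range.

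**Proposition 2.** *Let $T$ be reversible, with (1) not assumed, and let $0<\Delta\le(1-1/d_{\max})\,\Gamma/w$. Then a walk of length $t_{\mathrm{opt}}$ followed by rejection sampling achieves zero bias at expected cost at most $R\,c_{\mathrm{RW}}<c_{\mathrm{RW}}$.*

*Proof.* Write $d=d_{\max}$. Lemma 1 and (4) give
$$
\frac{p_{t_{\mathrm{opt}}}}{\pi}\ge1-\frac{(1-\lambda)^{t_{\mathrm{opt}}}}{\Gamma}=1-\frac1{wd}.
$$
Apply Section 2.3 with $q=\pi$ and $M=wd/(wd-1)$. Then
$$
aMt_{\mathrm{opt}}=w-1+\frac{w-1}{wd-1}\le w-1+\frac1d\le w-x ,
$$
and (5) finishes the proof. ∎

### 4.3 Limitations

As in [1], the comparison is with the burn-in period certified by the spectral estimate. A particular walk may mix sooner. The theorem also assumes exact values of $p_t$, so it does not account for the cost or the error of the ESTIMATE step of [1].

## 5. Related Work

**IDEAL-WALK.** The sampler, the cost function (2), and the expressions for $t_{\mathrm{opt}}$ and $R$ are due to Nazi et al. [1]. We add a derivation of their acceptance bound, the direct comparison (5), and the exact range of validity.

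**Rejection Sampling.** Correcting a nearly correct sampler by rejection goes back at least to Jerrum, Valiant and Vazirani [5]. Lower bounds of the form $p\ge(1-s)\pi$ are those of the separation distance of Aldous and Diaconis [6]. Göbel, Liu, Manurangsi and Pappik [7] obtain perfect samplers from a spectral gap, and the rejection step of Proposition 2 is the one they use.

Block and Polyanskiy [8] and Verine, Pydi, Negrevergne and Chevaleyre [9] study the trade-off between acceptance rate and accuracy. The latter prove, for $f$-divergences, an improvement linear in the rejection budget. As we recall, their proof also interpolates between proposal and target. Lemma 2 is an $\ell_\infty$ counterpart, and we claim no novelty for the interpolation.

**Restarts.** Choosing a cutoff to minimize expected time per success is the restart problem of Luby, Sinclair and Zuckerman [10]. Inequality (5) is a case of the tangent-line argument familiar from Charnov's marginal value theorem [11].

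## 6. Final Remarks

Once the rejection step is aimed at a mixture of the current and target distributions, the IDEAL-WALK theorem reduces to $\log x\le x-1$. The equality case $x=1$ marks the boundary of the theorem. Stopping at $t_{\mathrm{opt}}$ saves queries when $\Delta<\Gamma/w$. For larger $\Delta$, the burn-in period has already ended by that time.
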